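\documentclass[10pt,twocolumn,twoside]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite,amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\def\mcd{\mathcal{D}}
\def\mcn{\mathcal{N}}
\def\rS{\mathrm{S}}
\def\eps{\varepsilon}
\def\qed{\hfill $\Box$}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\interior}{int}

\begin{document}
\title{\LARGE \bf Any Number of Competing SIS Viruses Can Coexist When Social Distancing Carries Over Through Infection and Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spread of a disease and the public's willingness to social distance shape one another. In the competitive bi-virus SIS model of Catalano, Paarporn and Gracy, this feedback allows two strains to coexist only if their reproduction numbers are equal. That model attaches a level of distancing to each infection status. We ask what happens when the action belongs to the individual, who keeps it on infection and on recovery until it is revised by imitation. The payoffs and parameters are unchanged, and distancing scales contacts by the same factor $q$ for every virus. We show that a virus dies out if its reproduction number is at most $1$, or at most $q$ times that of a circulating competitor. This is sharp: any two distinct reproduction numbers that escape these bounds admit a locally stable coexistence equilibrium, for suitable healing rates and payoffs. For almost all parameters, no equilibrium supports three viruses. Nevertheless, for every $n$ and every $q\in(0,1)$, there is a nonempty open set of parameters for which $n$ viruses coexist on a locally attracting periodic orbit. The construction is perturbative, and these parameter sets may be small.
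\end{abstract}

\section{Introduction}

People change their contacts when an infection spreads, and the infection responds in turn. Evolutionary game theory describes this loop by coupling an epidemic model to replicator equations for the protective action \cite{satapathi}. When several strains compete for the same hosts, one would like to know whether the loop affects how many of them survive. Without behavior, the answer is classical: in a well-mixed population with complete cross-protection, only the strains with the largest reproduction number persist \cite{bremermann}.

Catalano, Paarporn and Gracy \cite{cpg} coupled a competitive bi-virus SIS model to three replicator equations, one for each infection status. They found that coexistence equilibria require equal reproduction numbers, whatever the perceived risks, and that such equilibria form lines. Their sequel \cite{cpg2} adds almost global stability results and treats the line with partial distancing. Robust coexistence of two viruses in one population has been obtained by adding a mechanism, such as mutation \cite{maitra} or feedback control aimed at each virus separately \cite{gya}. The influence of behavior on selection between two strains is also studied in \cite{pharaon,azizi}.

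In \cite{cpg,cpg2}, the fraction of a group that distances is not affected by who enters or leaves the group. This is the right description if everybody with a given status plays the same mixed strategy. If each individual instead holds an action until revising it, then somebody who is infected while socializing starts the infection socializing. We call this \emph{carry-over}. It is present in single-virus models that track status and action jointly, such as \cite{liu}. In this paper, we keep the payoffs and parameters of \cite{cpg}, account for carry-over, and ask which viruses can coexist, and how many.

We make three contributions. First, the condition $R_1=R_2$ on the reproduction numbers is replaced by a window. If $R_1>R_2$, two viruses can stably coexist, for some healing rates and payoffs, exactly when $R_2>\max\{1,qR_1\}$, where $q$ is the contact factor of a distancing individual (Theorem~\ref{thm:window}). Second, for almost all parameters, at most two viruses are present at a fixed point (Proposition~\ref{prop:two}). Third, there is no such bound away from fixed points. For every $n$ and $q$, an open set of parameters yields a locally attracting periodic orbit with $n$ viruses (Theorem~\ref{thm:many}). On this orbit, the infected mass and the share of the infected who do not distance can both be made arbitrarily small. To our knowledge, no earlier result shows that one distancing decision, equally effective against all viruses, can sustain arbitrarily many of them in a single well-mixed population.

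The principle behind the last two results comes from ecology. Counting limiting factors bounds the diversity of an equilibrium \cite{levin}, while cycles can support any number of competitors with suitably chosen nonlinear growth functions \cite{zicarelli,am76,am80}. Adding a competitor by bifurcation from a limit cycle is also an established method \cite{butler}. Here the growth functions cannot be chosen, since the model fixes them up to four constants per virus. The work lies in showing that these constants give infinitely many independent feedbacks, and that the perceived risks can give the feedbacks stabilizing signs.

\subsection*{Paper Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:fp} treats extinction and fixed points (FPs). Section~\ref{sec:rare} studies rare viruses on an epidemic cycle, and Section~\ref{sec:cycles} uses them to construct stable coexistence cycles. Section~\ref{sec:conclusion} concludes.

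\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$, and $\interior\Gamma$ for the interior of a set $\Gamma$. The spectrum and spectral radius of a matrix $J$ are $\spec(J)$ and $\rho(J)$, and $\diag(d)$ is the diagonal matrix with diagonal $d$. The length of an interval is $|\cdot|$. A periodic orbit is \emph{exponentially stable} if all its nontrivial Floquet multipliers have modulus less than one. This is a local property.

\section{Model}\label{sec:model}

A well-mixed population is exposed to $n$ competing viruses. The mass infected with virus $i$ is $y_i$, and the susceptible mass is $s=1-\sum_iy_i$. Virus $i$ has spreading rate $\beta_i$, healing rate $\delta_i$ and reproduction number $R_i:=\beta_i/\delta_i$.

Each individual either distances ($\mcd$) or does not ($\mcn$). The distancing fraction is $z$ among the susceptible ($z_\rS$ in \cite{cpg}) and $z_i$ among those with virus $i$. The corresponding masses are $x_{\rS\mcd}=sz$, $x_{\rS\mcn}=s(1-z)$, $x_{i\mcd}=y_iz_i$ and $x_{i\mcn}=y_i(1-z_i)$. Distancing multiplies an individual's contacts by $q$. We set
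\[
a:=1-q,\qquad \theta(z):=1-az,
\]
so that the force of infection of virus $i$ is $f_i:=\beta_i\theta(z_i)y_i$.

\begin{assumption}\label{as:rates}
$q\in(0,1)$, and $\beta_i,\delta_i>0$ for $i\in[n]$.
\end{assumption}

\subsection{Payoff functions}
We use the payoffs of \cite{cpg}. A susceptible individual receives $-c_\mcd+\sum_jr_jy_j$ from $\mcd$ and $-\sum_jr_jy_j$ from $\mcn$, where $r_j$ is the perceived risk of virus $j$. An individual with virus $i$ receives $-c_\mcd$ from $\mcd$ and $-c_i$ from $\mcn$.

\begin{assumption}\label{as:pay}
$c_\mcd>0$, and $r_i>0$ and $k_i:=c_i-c_\mcd>0$ for $i\in[n]$.
\end{assumption}

The ordering $r_1<r_2$ in \cite{cpg} amounts to a labeling of the viruses, and we do not impose it.

\subsection{Coupled evolutionary dynamics}
Actions are revised by the replicator rule within each status, and are preserved by infection and recovery. Thus $\dot y_i=s\theta(z)f_i-\delta_iy_i$, and
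\begin{align*}
\dot x_{i\mcd}&=qf_ix_{\rS\mcd}-\delta_ix_{i\mcd}+k_iy_iz_i(1-z_i),\\
\dot x_{\rS\mcd}&=\textstyle\sum_j(\delta_jx_{j\mcd}-qf_jx_{\rS\mcd})\\
&\quad+sz(1-z)\big(2\textstyle\sum_jr_jy_j-c_\mcd\big).
\end{align*}
In terms of fractions, this reads
\begin{subequations}\label{eq:main}
\begin{align}
\dot y_i&=y_i\big(\beta_is\theta(z)\theta(z_i)-\delta_i\big),\label{eq:y}\\
\dot z&=z(1-z)\big(2\textstyle\sum_jr_jy_j-c_\mcd\big)\nonumber\\
&\quad+\textstyle\sum_jy_j\big[a\beta_j\theta(z_j)z(1-z)+\frac{\delta_j}{s}(z_j-z)\big],\label{eq:z}\\
\dot z_i&=k_iz_i(1-z_i)\nonumber\\
&\quad+\beta_is\theta(z_i)\big[qz(1-z_i)-(1-z)z_i\big].\label{eq:zi}
\end{align}
\end{subequations}
The state space is $\Gamma:=\{y_i\ge0,\ s>0,\ z,z_i\in[0,1]\}$.

\begin{remark}
Deleting the second lines of \eqref{eq:z} and \eqref{eq:zi} gives the system of \cite{cpg}. There, every $z_i$ tends to $1$ from $\interior\Gamma$, so the derivative of $\beta_i^{-1}\ln y_i-\beta_j^{-1}\ln y_j$ tends to $R_j^{-1}-R_i^{-1}$. Hence, without carry-over, only viruses with the largest reproduction number can survive.
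\end{remark}

\begin{lemma}\label{lem:inv}
Consider system~\eqref{eq:main} under Assumptions~\ref{as:rates} and~\ref{as:pay}. Every trajectory starting in $\Gamma$ stays in a compact subset of $\Gamma$.
\end{lemma}
\textit{Proof:} The sets $\{y_i=0\}$ are invariant. Each of $z,z_i$ has a nonnegative derivative at $0$ and a nonpositive derivative at $1$. Finally, $\dot s\ge(1-s)(\min_i\delta_i-s\max_i\beta_i)$, so $s$ stays away from zero.~\qed

\subsection{Auxiliary facts}
We use four standard facts.

\noindent\textbf{(F1)} Let $J(\alpha)=\left[\begin{smallmatrix}J_{11}&J_{12}\\ \alpha J_{21}&\alpha J_{22}\end{smallmatrix}\right]$, with blocks $J_{ij}$ continuous in $\alpha$ and $J_{11}(0)$ invertible. As $\alpha\downarrow0$, the eigenvalues of $J(\alpha)$ are $\lambda+o(1)$ with $\lambda\in\spec(J_{11}(0))$, and $\alpha(\lambda+o(1))$ with $\lambda$ an eigenvalue of the Schur complement $J_{22}-J_{21}J_{11}^{-1}J_{12}$ at $\alpha=0$ \cite[Ch.~2]{kko}.

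\noindent\textbf{(F2)} If a real matrix $K$ has positive leading principal minors, then $\diag(d)K$ has only positive eigenvalues for some positive vector $d$ \cite{fisher,ballantine}.

\noindent\textbf{(F3)} Consider a smooth system $\dot x=f(x,\zeta,\eps)$, $\eps\dot\zeta=g(x,\zeta,\eps)$, with $\zeta$ scalar. Suppose that, at $\eps=0$, we have $g=0$ and $\partial_\zeta g<0$ on a graph $\zeta=\zeta_0(x)$ over a compact domain. For small $\eps\ge0$, this graph continues to a locally invariant graph, of any prescribed finite smoothness in $x$, $\eps$ and further parameters. It exponentially attracts all orbits that stay in a fixed neighborhood \cite{fenichel}. In particular, it contains the periodic orbits in that neighborhood, and their multiplier transverse to the graph lies in $(0,1)$.

\noindent\textbf{(F4)} Let the continuous scalar functions $N_\lambda(x,t)$ be $T$-periodic in $t$, with $\partial_xN_\lambda<0$. Suppose that, as $\lambda\to\infty$, they converge locally uniformly to a function that is strictly decreasing in $x$ and has a continuous zero $x_0(t)$. Then the $T$-periodic solution of $\dot x=\lambda N_\lambda(x,t)$ converges uniformly to $x_0$. Indeed, this solution is unique, and for each $\eta>0$ smooth approximations of $x_0\pm\eta$ trap it when $\lambda$ is large.

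\section{Analysis: Extinction and coexistence FPs}\label{sec:fp}

We first determine which reproduction numbers are compatible with coexistence.

\begin{theorem}\label{thm:window}
Consider system~\eqref{eq:main} under Assumptions~\ref{as:rates} and~\ref{as:pay}.

\noindent 1) If $R_i\le1$, or if $R_i\le qR_j$ for some $j$ with $y_j(0)>0$, then $y_i(t)\to0$.

\noindent 2) Let $n=2$, and let $q,R_1,R_2$ satisfy
\[
R_1>R_2>\max\{1,qR_1\}.
\]
Then there are values of $\delta_i,c_i,r_i,c_\mcd$ for which \eqref{eq:main} has a locally exponentially stable FP in $\interior\Gamma$.
\end{theorem}
\textit{Proof:} (1) If $R_i\le1$, then $\dot y_i\le-\beta_iy_i^2$. Suppose that $R_i\le qR_j$ and $y_i(0),y_j(0)>0$. The function $W:=\beta_i^{-1}\ln y_i-(q\beta_j)^{-1}\ln y_j$ satisfies
\[
\dot W\le-as\theta(z)\big[z_i+(1-z_j)/q\big].
\]
Since $\ln y_i\le\beta_iW$, it suffices to show that $W\to-\infty$. Otherwise $z_i$ and $1-z_j$ are integrable. By Lemma~\ref{lem:inv} and Barbalat's lemma, $z_i\to0$, $z_j\to1$ and $\dot z_i,\dot z_j\to0$. Equation~\eqref{eq:zi} then gives $z\to0$ for virus $i$ and $z\to1$ for virus $j$, a contradiction.

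(2) Let $p:=qz/\theta(z)$ be the distancing fraction among the newly infected. The bracket in \eqref{eq:zi} equals $\theta(z)(p-z_i)$. Also, $\theta(z)\theta(p)=1-(1-q^2)z$, and $p<z$ for $z\in(0,1)$.

\emph{The candidate point.} For small $z>0$, define a point by
\[
z_2=p,\quad\theta(z_1)=\frac{R_2}{R_1}\theta(p),\quad s=\frac1{R_2\theta(z)\theta(p)},
\]
and $y_1=y_2=y^*:=(1-s)/2$. The hypothesis gives $s<1$ and $p<z_1<1$. At this point, let
\[
\kappa:=\frac{z_1-p}{z_1(1-z_1)},\qquad \varrho:=\frac p{z_1}+\frac{z_1-p}{1-z_1},
\]
so that $\varrho=1-\kappa(1-2z_1)$. Since $z_1$ is affine in $p$, the quantity $\varrho$ is rational in $p$. It is not constant, because it has a pole where $z_1=1$. We fix $z$ so that $\varrho\ne R_1/R_2$.

\emph{The parameters.} For small $|\tau|$ and $\eps_1,\eps_2>0$, take
\begin{gather*}
(\beta_1,\delta_1,k_1)=\eps_2(R_1,1,\kappa),\quad(\beta_2,\delta_2,k_2)=(R_2,1,0),\\
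(2r_1,2r_2,c_\mcd)=\eps_1\big(1+\tau,\,1,\,(2+\tau)y^*\big).
\end{gather*}
We make $k_2$ positive at the end. Use the coordinates $x=(x_{2\mcd},x_{2\mcn})$, the total distancing mass $x_\mcd=sz+y_1z_1+y_2z_2$, and $(y_1,z_1)$. Their derivatives are $F_1$, $\eps_1F_2+\eps_2\kappa y_1z_1(1-z_1)$ and $\eps_2F_3$, where
\begin{align*}
F_1&=\begin{bmatrix}qf_2(x_\mcd-x_{1\mcd}-x_{2\mcd})-x_{2\mcd}\\ f_2(1-x_\mcd-x_{1\mcn}-x_{2\mcn})-x_{2\mcn}\end{bmatrix},\\
F_2&=sz(1-z)\big[(1+\tau)(y_1-y^*)+y_2-y^*\big],\\
F_3&=\begin{bmatrix}y_1(\gamma-1)\\ \kappa z_1(1-z_1)+\gamma(p-z_1)\end{bmatrix},
\end{align*}
and $\gamma:=R_1s\theta(z)\theta(z_1)$. All three vanish at the candidate point. We examine the successive Schur complements of their Jacobian there.

\emph{First block.} The matrix $\partial_xF_1$ is Metzler, and it maps the positive vector $x$ to $-f_2(qx_{2\mcd},x_{2\mcn})$. Hence it is Hurwitz.

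\emph{Second block.} On $\{F_1=0\}$ we have $z_2=p$ and $R_2s(1-(1-q^2)z)=1$. Hold $(y_1,z_1)$ fixed, and let primes denote derivatives in $z$. Then $s'>0$, $y_2'=-s'$, and
\[
x_\mcd'=s+y_2p'+s'(z-p)>0.
\]
So $dF_2/dx_\mcd<0$ along $\{F_1=0\}$.

\emph{Third block.} On $\{F_1=F_2=0\}$ we have $ds/dy_1=\tau$ and $\gamma=R_1\theta(z_1)/(R_2\theta(p))$, where $p$ is a function of $s$ with $dp/ds>0$. The Jacobian of $F_3$ in $(y_1,z_1)$ along this set has
\begin{align*}
\text{trace}&=-\varrho+\frac{a(z_1-p)}{\theta(z_1)}+O(\tau),\\
\det&=\tau\,\frac{dp}{ds}\,\frac{ay^*}{\theta(p)}\Big(\frac{R_1}{R_2}-\varrho\Big).
\end{align*}
The trace is negative for small $\tau$, because $a/\theta(z_1)<1/(1-z_1)$. We choose a small $\tau$ whose sign makes the determinant positive.

By (F1), the Jacobian of $(F_1,\eps_1F_2)$ in $(x,x_\mcd)$ is Hurwitz for small $\eps_1$. Fix such an $\eps_1$. For small $\eps_2$, the implicit function theorem gives an FP near the candidate point, and its Jacobian is Hurwitz by (F1). This FP persists for small $k_2>0$.~\qed

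The next result is the limiting-factor count of \cite{levin}, with factors $s$ and $z$.

\begin{proposition}\label{prop:two}
Consider system~\eqref{eq:main} under Assumptions~\ref{as:rates} and~\ref{as:pay}, and fix all parameters except the healing rates. For almost every $(\delta_1,\dots,\delta_n)$, no FP has more than two positive $y_i$.
\end{proposition}
\textit{Proof:} For each $(s,z)$, the right side of \eqref{eq:zi} is a nonzero polynomial in $z_i$, since its values at $0$ and $1$ are $\beta_isqz$ and $-\beta_isq(1-z)$. So the points $(s,z,z_1,z_2,z_3)$ with $\dot z_1=\dot z_2=\dot z_3=0$ form a semialgebraic set of dimension at most two. At an FP with $y_1,y_2,y_3>0$, the vector $(\delta_1,\delta_2,\delta_3)$ lies in the image of this set under the polynomial map $(\beta_is\theta(z)\theta(z_i))_{i\in[3]}$. That image is a null set. The same holds for every triple of viruses.~\qed

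\section{Analysis of rare viruses on an epidemic cycle}\label{sec:rare}

By Proposition~\ref{prop:two}, three or more viruses cannot coexist robustly at an FP. In this section, we describe a limiting cycle and compute, to first order, how rare viruses interact on it. Throughout, we fix $q\in(0,1)$, $R\in(1/q,1/q^2)$ and a tolerance $\eta>0$.

\subsection{The resident cycle}
Take one virus, the \emph{resident}, with $\beta=R$ and $\delta=c_\mcd=1$. Suppose that all its hosts distance, and that its perceived risk $r$ is so large that its prevalence $y$ is negligible. Section~\ref{sec:cycles} makes this limit precise. With $e^u=2ry$ and $w=\ln\frac z{1-z}$, the limiting system is
\begin{equation}\label{eq:ham}
\begin{aligned}
\dot u&=qR\theta(z)-1=:-Q'(w),\\
\dot w&=e^u-1=:V'(u).
\end{aligned}
\end{equation}
By the choice of $R$, the function $Q'$ has a unique zero $w^*$. We normalize $V(0)=Q(w^*)=0$. Both $V$ and $Q$ are strictly convex and tend to infinity in both directions. So, for $h>0$, the level set $\{H=h\}$ of the \emph{energy} $H:=V+Q$ is a closed orbit.

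We start this orbit at $t=0$ on $\Sigma:=\{w=w^*,\ u>0\}$, and write $T$ for its period and $\av{\cdot}$ for its time average. For smooth functions $g_1,g_2$ of $(u,w)$, Green's theorem gives
\begin{equation}\label{eq:green}
\int_0^T\!(V'g_1+Q'g_2)\,dt=\iint_{H\le h}\!(\partial_ug_1+\partial_wg_2).
\end{equation}

\subsection{Growth of a rare virus}
The \emph{type} of a virus is $\xi=(\beta,k)\in(0,\infty)^2$. An \emph{environment} $E=(s,w,T_E)$ consists of a duration $T_E>0$ and continuous functions $s>0$ and $w$ of the normalized time $t/T_E\in[0,1]$. We use the supremum norm on environments. In the variable $\chi=\ln\frac{z_i}{1-z_i}$, equation \eqref{eq:zi} becomes
\begin{equation}\label{eq:chi}
\dot\chi=k+\beta s\big[qz(q+e^{-\chi})-(1-z)(1+qe^\chi)\big].
\end{equation}
The right side has a negative $\chi$-derivative and tends to $\mp\infty$ as $\chi\to\pm\infty$. Hence the time-$T_E$ map has derivative in $(0,1)$ and exactly one fixed point. We write $Z$ for the corresponding solution of \eqref{eq:zi}, so that $Z(0)=Z(T_E)$. By the implicit function theorem, $Z$ is analytic in $(\xi,E)$.

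The orbit $\{H=h\}$, with $s\equiv1$, is an environment $E_h$ that is analytic in $h$. On it, we define
\[
\Lambda(\xi,h):=\beta\av{\theta(z)\theta(Z)}.
\]
A rare virus of type $\xi$ has mean growth rate $\Lambda(\xi,h)-\delta$.

\begin{lemma}\label{lem:largek}
Fix $h>0$ and $\beta=bR$ with $b>0$. As $k\to\infty$, uniformly on $E_h$, we have $Z\to1$ and
\begin{multline}\label{eq:exp}
\beta\theta(z)\theta(Z)=b(1+\dot u)\\
+\frac{b^2}{qk}(1+\dot u)(1+\dot u-q^2R)+o(1/k).
\end{multline}
\end{lemma}
\textit{Proof:} The variable $x=\chi-\ln k$ satisfies $\dot x=k[1-\beta q(1-z)e^x+O(1/k)]$, locally uniformly in $x$. By (F4), $k(1-Z)\to\beta q(1-z)$. Now substitute $\theta(Z)=q+a(1-Z)$, $a(1-z)=\theta(z)-q$ and $qR\theta(z)=1+\dot u$.~\qed

We next select one orbit. Let $\omega(z):=qR\theta(z)+(1-z)/z$, and define
\begin{align*}
I_1(h)&:=\iint_{H\le h}aqR^2\theta(z)z(1-z)e^u\,du\,dw,\\
I_2(h)&:=\iint_{H\le h}\omega(z)e^u\,du\,dw.
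\end{align*}
These will measure the energy that the resident gains and loses in one turn.

\begin{lemma}\label{lem:h}
There exist $h^*,\mu>0$ such that $I_1-\mu I_2$ vanishes at $h^*$ with a negative derivative, and $\partial_h\Lambda(\cdot,h^*)\not\equiv0$.
\end{lemma}
\textit{Proof:} The factor $e^u$ can be dropped from $I_1$ and $I_2$, because $e^u-1=V'$ integrates to zero over each interval $\{V\le h-Q(w)\}$. Since $\int z(1-z)\,dw=1$, we get $I_1\le aqR^2|\{V\le h\}|$. The set $\{H\le h\}$ is convex and $\omega\ge q^2R$, so
\[
I_2\ge\tfrac12q^2R\,|\{V\le h\}|\,|\{Q\le h\}|.
\]
Thus the positive function $I_1/I_2$ tends to zero as $h\to\infty$, and its derivative is negative on some open interval.

By \eqref{eq:exp}, $\Lambda=b+\frac{b^2}{qk}(1-q^2R+\av{\dot u^2})+o(1/k)$. The average $\av{\dot u^2}$ is positive and tends to zero as $h\to0$. So $\Lambda(\xi,\cdot)$ is nonconstant for some $\xi$, and by analyticity its critical points are isolated. Choose a noncritical $h^*$ in the interval above, and put $\mu=I_1(h^*)/I_2(h^*)$.~\qed

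For the rest of this section, $h=h^*$ and $\Lambda(\xi):=\Lambda(\xi,h^*)$. The logarithmic growth
\[
\int_0^{T_E}\big[\beta s\theta(z)\theta(Z)-\Lambda(\xi)\big]\,dt
\]
is a function of $E$ that vanishes at $E_h$. We write $L_\xi(v)$ for its derivative at $E_h$ in the direction $v$. It is linear and continuous in $v$, and analytic in $\xi$. For $v_0:=\partial_hE_h$, Lemma~\ref{lem:h} gives
\begin{equation}\label{eq:v0}
L_\xi(v_0)=T\,\partial_h\Lambda(\xi,h^*)\not\equiv0.
\end{equation}

\subsection{Feedback of a rare virus on the cycle}
For continuous $T$-periodic functions $\sigma$ and $g$, consider
\[
\dot u=qRs\theta(z)-1,\quad \dot w=V'(u)+\alpha g,\quad s=1-\alpha\sigma.
\]
Start at the initial point of $E_h$ and stop at the first return to $\Sigma$. Let $v(\sigma,g)$ be the derivative at $\alpha=0$ of the resulting environment. The derivative of the energy gained is
\[
\Delta(\sigma,g)=\int_0^T\big[gQ'(w)-\sigma qR\theta(z)V'(u)\big]\,dt.
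\]
Both are linear and continuous in $(\sigma,g)$.

A rare virus with type $\xi$ and healing rate $\Lambda(\xi)$ has prevalence proportional to the periodic function $\psi_\xi$ defined by
\[
\dot\psi_\xi=\big[\beta\theta(z)\theta(Z)-\Lambda(\xi)\big]\psi_\xi,\qquad\psi_\xi(0)=1.
\]
By \eqref{eq:z}, if its perceived risk is $r$, it exerts the forcing
\begin{equation}\label{eq:forcing}
(\sigma,g)=\big(\psi_\xi,\ (2r+M_\xi)\psi_\xi\big),
\end{equation}
where $M_\xi:=a\beta\theta(Z)+\Lambda(\xi)\frac{Z-z}{z(1-z)}$. The energy it supplies is $2rP(\xi)-D(\xi)$, with
\[
P(\xi):=\Delta(0,\psi_\xi),\quad D(\xi):=-\Delta(\psi_\xi,M_\xi\psi_\xi).
\]
The next lemma shows that, for some types, the perceived risk decides whether the virus amplifies or damps the cycle.

\begin{lemma}\label{lem:PD}
Let $\beta=bR$ with $b>0$. As $k\to\infty$, we have $\psi_\xi\to e^{b(u-u(0))}$ uniformly, $P(\xi)\to0$, and $D(\xi)$ has a positive limit. Moreover, there is a nonempty open set $\Omega$ of types on which $P>0$, $D>0$, $Z>1-\eta$ and $|\beta/\Lambda(\xi)-R|<\eta$.
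\end{lemma}
\textit{Proof:} By Lemma~\ref{lem:largek}, $\Lambda(\xi)\to b$, $M_\xi\to a\beta q+b/z$, and
\begin{equation}\label{eq:psi}
\dot\psi_\xi/\psi_\xi=b_k\dot u+\frac{b^2}{qk}\big(\dot u^2-\av{\dot u^2}\big)+o(1/k),
\end{equation}
with constants $b_k\to b$. This gives the limit of $\psi_\xi$. By \eqref{eq:green},
\[
D(\xi)\to b\iint_{H\le h}\omega(z)e^{b(u-u(0))}\,du\,dw>0.
\]
Next, $P(\xi)=-\int_0^T\psi_\xi\dot u\,dt$. Multiplying \eqref{eq:psi} by $\psi_\xi$ and integrating over a period gives $kP(\xi)\to\frac bqe^{-bu(0)}Y(b)$, where
\[
Y(b):=\int_0^Te^{bu}\big(\dot u^2-\av{\dot u^2}\big)\,dt.
\]
It remains to show that $Y(b)>0$ for $0<b<1$. We can then take $\Omega$ to be a small neighborhood of $(R/2,k)$ with $k$ large.

Clearly $Y(0)=0$. Also $Y(1)=0$, because $(e^u-1)\,dt=dw$ and $\dot u$ is a function of $w$. The orbit passes each interior value of $u$ twice, with speeds $|\dot u|=d_+(u)$ and $d_-(u)$. Hence $Y(b)=\int e^{bu}\nu(u)\,du$, with
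\[
\nu=(d_++d_-)\Big(1-\frac{\av{\dot u^2}}{d_+d_-}\Big).
\]
Since $Q$ is strictly convex, $d_\pm$ are strictly decreasing functions of $V(u)$, and they vanish at the extreme values of $u$. As $\int\nu=0$, it follows that $\nu$ is positive on an interval $(u_1,u_2)$ and negative outside $[u_1,u_2]$.

Choose $\alpha_0,\alpha_1$ so that $e^{bu}-\alpha_0-\alpha_1e^u$ vanishes at $u_1$ and $u_2$. By the strict concavity of $x^b$, this function has the same sign as $\nu$. Its integral against $\nu$ equals $Y(b)$, which is therefore positive.~\qed

For $\xi\in\Omega$, the perceived risk $r^\circ(\xi):=D(\xi)/(2P(\xi))>0$ makes the supplied energy zero. Let $v_\xi$ be the variation $v(\sigma,g)$ produced by \eqref{eq:forcing} with $r=r^\circ(\xi)$. Such a virus still changes the shape of the cycle. We now show that other viruses can detect infinitely many independent changes of this kind.

\begin{lemma}\label{lem:rank}
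The functions $\xi'\mapsto L_{\xi'}(v_\xi)$ on $(0,\infty)^2$, indexed by $\xi\in\Omega$, span an infinite-dimensional space.
\end{lemma}
\textit{Proof:} Suppose that they lie in a finite-dimensional space $\mathcal V$. Such a space is defined by linear relations, each involving finitely many point values. In particular, it is closed under pointwise limits.

\emph{Step 1: more general forcings.} For $\xi\in\Omega$,
\[
P(\xi)v_\xi=D(\xi)\,v(0,\psi_\xi)+P(\xi)\,v(\psi_\xi,M_\xi\psi_\xi).
\]
The right side is defined and analytic for all $\xi\in(0,\infty)^2$. So the function of $\xi'$ obtained by applying $L_{\xi'}$ to it lies in $\mathcal V$ for all $\xi$. Let $k\to\infty$ and use Lemma~\ref{lem:PD}. It follows that $\xi'\mapsto L_{\xi'}(v(0,\varphi(u)))$ lies in $\mathcal V$ for $\varphi(u)=e^{bu}$ and every $b>0$. By the Stone--Weierstrass theorem, the same holds for every continuous $\varphi$.

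Take $\varphi=U'$, where $U$ is smooth with compact support in $(0,u(0))$. Then $v(0,U'(u))$ is the variation of the closed orbits $\{V+\alpha U+Q=h\}$. Let $T_\alpha$ and $z_\alpha$ be their periods and distancing levels.

\emph{Step 2: fast viruses.} Let $\xi'=(\beta,\kappa\beta)$, with $\kappa>0$ fixed and $\beta\to\infty$. In normalized time, \eqref{eq:chi} reads $\chi'=\beta T_\alpha N(\chi,z_\alpha)$, where
\[
N(\chi,z):=\kappa+qz(q+e^{-\chi})-(1-z)(1+qe^\chi).
\]
Let $\chi_\kappa(z)$ be the zero of $N(\cdot,z)$, and let a hat denote $\partial_\alpha$ at $\alpha=0$. The periodic function $\hat\chi$ solves
\[
\hat\chi'=\beta\big[TN_\chi\hat\chi+TN_z\hat z+\hat TN\big].
\]
Applying (F4) twice gives $\chi\to\chi_\kappa(z)$, and then $\hat\chi\to-N_z\hat z/N_\chi=\chi_\kappa'(z)\hat z$, uniformly. Therefore $L_{\xi'}(v(0,U'(u)))/\beta$ converges to
\[
\bar L_U(\kappa):=\frac d{d\alpha}\Big|_{\alpha=0}\int_0^{T_\alpha}\big[\Phi_\kappa(z_\alpha)-\av{\Phi_\kappa}\big]\,dt,
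\]
where the average is taken at $\alpha=0$, and
\[
\Phi_\kappa(z):=\theta(z)\,\frac{1+qe^{\chi_\kappa(z)}}{1+e^{\chi_\kappa(z)}}.
\]
Taking this limit is a linear operation, so the functions $\bar L_U$ also span a finite-dimensional space.

\emph{Step 3: localization.} Let $\ell_\alpha(x):=|\{V+\alpha U\le x\}|$. The perturbed orbit spends time $\ell_\alpha'(h-Q(w))\,dw$ in $dw$. If $u_x>0$ solves $V(u_x)=x$, then $\hat\ell(x)=-U(u_x)/V'(u_x)$. So $\hat\ell$ can be any smooth function with compact support in $(0,h)$. Changing variables gives
\begin{align*}
\bar L_U(\kappa)&=\int_0^h\hat\ell'(h-x)\,\Psi_x(\kappa)\,dx,\\
\Psi_x(\kappa)&:=\sum_{w:\,Q(w)=x}\frac{\Phi_\kappa(z(w))-\av{\Phi_\kappa}}{|Q'(w)|}.
\end{align*}
Letting $\hat\ell'$ approach a difference of two point masses shows that all the differences $\Psi_x-\Psi_{x'}$ lie in one finite-dimensional space. Adjoin to it one $\Psi_{x'}$ and the function $\kappa\mapsto\av{\Phi_\kappa}$. The enlarged space contains $\sum_{Q(w)=x}\Phi_\kappa(z(w))/|Q'(w)|$ for every $x\in(0,h)$. Different values of $x$ involve different values of $z$. So the functions $\kappa\mapsto\Phi_\kappa(z)$, for $z\in(0,1)$, are linearly dependent.

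\emph{Step 4: branch points.} The number $e^{\chi_\kappa(z)}$ is a root of
\[
q(1-z)x^2-(\kappa+q^2z-1+z)x-qz=0.
\]
As a polynomial in $\kappa$, the discriminant has the simple zeros
\[
\kappa=1-(1+q^2)z\pm2\mathrm{i}q\sqrt{z(1-z)}.
\]
These are the only branch points of $\kappa\mapsto\Phi_\kappa(z)$. They are genuine, because $\Phi_\kappa(z)$ is an injective M\"obius function of the root. Distinct values of $z$ give distinct branch points. Continuing a linear relation around a branch point of one term changes that term alone, so its coefficient is zero. This contradicts Step~3.~\qed

\subsection{Choice of the rare viruses}
Consider $m$ viruses with types $\xi_l$ and perceived risks $r_l$, and let $(\sigma_l,g_l)$ be their forcings \eqref{eq:forcing}. Put $v_l:=v(\sigma_l,g_l)$ and $\Delta_l:=2r_lP(\xi_l)-D(\xi_l)$. For $j\in[m]$, define
\begin{equation}\label{eq:A}
A_j:=-\begin{bmatrix}
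0&\Delta_1&\cdots&\Delta_j\\
L_{\xi_1}(v_0)&L_{\xi_1}(v_1)&\cdots&L_{\xi_1}(v_j)\\
\vdots&\vdots&&\vdots\\
L_{\xi_j}(v_0)&L_{\xi_j}(v_1)&\cdots&L_{\xi_j}(v_j)
\end{bmatrix}.
\end{equation}

\begin{proposition}\label{prop:choice}
For every $m\ge1$, there are $\xi_1,\dots,\xi_m\in\Omega$ and $r_1,\dots,r_m>0$ such that $\det A_j>0$ for all $j\in[m]$.
\end{proposition}
\textit{Proof:} Write $\phi_0(\xi):=L_\xi(v_0)$ and $\phi_l(\xi):=L_\xi(v_{\xi_l})$. Let $C_0:=1$ and
\[
C_j:=\det\big[\phi_l(\xi_i)\big]_{1\le i\le j,\ 0\le l\le j-1}.
\]
We choose the types inductively, so that $C_j\ne0$ and $\phi_0,\dots,\phi_j$ are linearly independent. For $j=0$, this is \eqref{eq:v0}.

Suppose that it holds for $j-1$. As a function of $\xi_j$, the determinant $C_j$ is a linear combination of $\phi_0,\dots,\phi_{j-1}$ in which $\phi_{j-1}$ has coefficient $C_{j-1}\ne0$. By analyticity, it is nonzero on a dense subset of $\Omega$. The set of $\xi_j\in\Omega$ for which $\phi_j$ is outside the span of $\phi_0,\dots,\phi_{j-1}$ is open, and it is nonempty by Lemma~\ref{lem:rank}. We take $\xi_j$ in both sets.

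Now start from $r_l=r^\circ(\xi_l)$ for all $l$, and adjust $r_m,r_{m-1},\dots,r_1$ in this order. When $r_j$ is adjusted, we still have $\Delta_l=0$ and $v_l=v_{\xi_l}$ for $1\le l<j$. Expanding along the first row gives
\[
\det A_j=-\Delta_jC_j=-2\big(r_j-r^\circ(\xi_j)\big)P(\xi_j)C_j.
\]
We move $r_j$ in the direction that makes this positive. We move it so little that $r_j$ and $\det A_{j+1},\dots,\det A_m$ remain positive.~\qed

\section{Stability of coexistence cycles}\label{sec:cycles}

We can now prove our main result.

\begin{theorem}\label{thm:many}
Let $n\ge1$ and $q\in(0,1)$. There is a nonempty open set of parameters $(\beta_i,\delta_i,c_i,r_i)_{i\in[n]}$ and $c_\mcd$, satisfying Assumptions~\ref{as:rates} and~\ref{as:pay}, for which system~\eqref{eq:main} has an exponentially stable periodic orbit in $\interior\Gamma$.

Moreover, given $R\in(1/q,1/q^2)$ and $\eta>0$, the set can be chosen so that $|R_i-R|<\eta$ for all $i$, and so that $\sum_iy_i<\eta$ and $\min_iz_i>1-\eta$ along the orbit.
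\end{theorem}
\textit{Proof:} Exponentially stable periodic orbits persist under small changes of parameters, so one example suffices. Let $m=n-1$. Take $h^*$ and $\mu$ from Lemma~\ref{lem:h}. For $i\in[m]$, take $(\beta_i,k_i)=\xi_i$ and $r_i$ from Proposition~\ref{prop:choice}. We write $y=(y_i)_{i\in[m]}$, and let $\delta=(\delta_i)_{i\in[m]}$ vary near $\delta^0:=(\Lambda(\xi_i))_{i\in[m]}$.

\emph{Step 1: reduction.} Virus $n$ is the resident. Set
\[
\beta_n=R,\quad\delta_n=c_\mcd=1,\quad k_n=\frac1\eps,\quad2r_n=\frac1{\mu\eps^2},
\]
and substitute $y_n=\mu\eps^2e^u$ and $z_n=1-\eps\zeta$. With $M_i:=a\beta_i\theta(z_i)+\delta_i\frac{z_i-z}{sz(1-z)}$, we obtain
\begin{equation}\label{eq:scaled}
\begin{aligned}
\dot u&=Rs\theta(z)(q+a\eps\zeta)-1,\\
\dot w&=V'(u)+\mu\eps^2e^uM_n+\textstyle\sum_{i\le m}y_i(2r_i+M_i),\\
\eps\dot\zeta&=-\zeta(1-\eps\zeta)\\
&\quad+Rs(q+a\eps\zeta)\big(1-z-\eps\theta(z)\zeta\big),
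\end{aligned}
\end{equation}
together with \eqref{eq:y} and \eqref{eq:zi} for $i\in[m]$.

At $\eps=0$, the last right side is $qRs(1-z)-\zeta$. So (F3) applies near the closed curve on which $H=h^*$, $y=0$, and each $z_i$ is the periodic solution $Z$ of type $\xi_i$. We allow $y_i$ of either sign here, and work with the flow on a $C^5$ invariant graph.

On the section $\Sigma$, use the coordinates $X=(h,z_1,\dots,z_m)$ and $y$, where $h=V(u)$. The return map has the form
\begin{equation}\label{eq:return}
X\mapsto F(X,y),\qquad y_i\mapsto y_ie^{G_i(X,y)},
\end{equation}
where $G_i$ is the integral of $\beta_is\theta(z)\theta(z_i)-\delta_i$ over one turn. The maps $F$ and $G$ are $C^5$ in $(X,y,\delta,\eps)$, including at $\eps=0$.

\emph{Step 2: a stable cycle with $y=0$.} We use the Melnikov method \cite[Sec.~4.6]{gh}. On $\{y=0\}$ we have $s=1-\mu\eps^2e^u$. Matching powers of $\eps$ in the last equation of \eqref{eq:scaled} gives
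\[
\zeta=qR(1-z)+\eps\big[qRz(1-z)e^u+\varpi(z)\big]+O(\eps^2),
\]
where $\varpi$ is a polynomial. Hence, up to $O(\eps^3)$,
\begin{align*}
\dot u&=-Q_\eps'(w)+\eps^2qR\theta(z)e^u\big[aRz(1-z)-\mu\big],\\
\dot w&=V'(u)+\eps^2\mu e^u\big[aqR+1/z\big].
\end{align*}
Here $Q_\eps=Q+O(\eps)$ collects the terms that depend on $w$ alone, and $Q_\eps(w^*)=0$. The displayed terms of order $\eps^2$ have divergence
\[
\eps^2e^u\big[aqR^2\theta(z)z(1-z)-\mu\,\omega(z)\big].
\]
The function $V+Q_\eps$ equals $h$ on $\Sigma$. Integrating its derivative over one turn and using \eqref{eq:green}, we find that the first component of $F(X,0)$ is
\[
h+\eps^2(I_1-\mu I_2)(h)+O(\eps^3).
\]
At $\eps=0$, the $z_i$-component of $F(X,0)$ depends only on $(h,z_i)$. Its fixed point is $Z(0)$, with $z_i$-derivative in $(0,1)$.

Divide the first equation of $F(X,0)-X=0$ by $\eps^2$. By Lemma~\ref{lem:h} and the implicit function theorem, there is a fixed point $X_\eps$, continuous in $\eps\ge0$, with $h=h^*$ at $\eps=0$. Apply (F1) to $F_X-I$, with the $h$-coordinate placed last. One eigenvalue of $F_X$ is
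\[
1+\eps^2(I_1-\mu I_2)'(h^*)+o(\eps^2),
\]
and the others have limits in $(0,1)$. So, for small $\eps>0$,
\begin{equation}\label{eq:stable}
\rho(F_X)<1,\qquad\det(I-F_X)>0.
\end{equation}
By (F3), this proves the theorem for $n=1$.

When $y=0$, the equations do not contain $\delta$. The periodic orbit just found is thus an orbit for every $\delta$ near $\delta^0$, and by (F3) it lies on the invariant graph. So $F(X_\eps,0)=X_\eps$ for all such $\delta$, and
\begin{equation}\label{eq:G}
G(X_\eps,0)=T_\eps(\delta^\eps-\delta),
\end{equation}
where $T_\eps$ is the period and $\delta^\eps\to\delta^0$ as $\eps\to0$.

\emph{Step 3: the interaction matrix.} At $(X_\eps,0)$ and $\delta=\delta^\eps$, consider
\[
\mathcal J_\eps:=\begin{bmatrix}I-F_X&-F_y\\-G_X&-G_y\end{bmatrix}.
\]
For $j\in[m]$, let $B_j(\eps)$ be its principal minor on the coordinates $X,y_1,\dots,y_j$. It is continuous in $\eps\ge0$.

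At $\eps=0$, the block of $\mathcal J_0$ on $(z_1,\dots,z_m)$ is diagonal with positive entries. Taking its Schur complement amounts to differentiating in $(h,y)$ under the constraint that each $z_i$ returns to its initial value. This is the constraint that defines $Z$.

Varying $h$ changes the environment by $v_0$, and no energy is gained over the turn. By \eqref{eq:scaled}, varying $y_l$ produces, to first order, the forcing \eqref{eq:forcing} of virus $l$. It changes the environment by $v_l$ and supplies the energy $\Delta_l$. In each case, the derivative of $G_i$ is $L_{\xi_i}$ applied to the change of environment. So the Schur complement is the matrix $A_m$ of \eqref{eq:A}, and $B_j(0)$ is a positive multiple of $\det A_j$.

By Proposition~\ref{prop:choice}, we can fix a small $\eps>0$ with $B_j(\eps)>0$ for all $j\in[m]$. Let
\[
K:=-G_y-G_X(I-F_X)^{-1}F_y.
\]
Its $j$th leading principal minor is $B_j(\eps)/\det(I-F_X)$, which is positive by \eqref{eq:stable}. By (F2), there is a positive vector $d$ such that $\diag(d)K$ has only positive eigenvalues.

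\emph{Step 4: adding the rare viruses.} Put $y=\alpha d$, and solve $F=X$ and $G=0$ for $(X,\delta)$. At $\alpha=0$, a solution is $(X_\eps,\delta^\eps)$. By \eqref{eq:G}, the Jacobian in $(X,\delta)$ there is
\[
\begin{bmatrix}F_X-I&0\\G_X&-T_\eps I\end{bmatrix},
\]
which is invertible. So, for small $\alpha>0$, there are healing rates for which \eqref{eq:return} has a fixed point with $y=\alpha d$. The Jacobian of \eqref{eq:return} at that point is
\[
I+\begin{bmatrix}F_X-I&F_y\\ \alpha\diag(d)G_X&\alpha\diag(d)G_y\end{bmatrix}.
\]
By (F1), $m+1$ of its eigenvalues converge to those of the matrix $F_X$ in \eqref{eq:stable}. The others are $1-\alpha(\lambda+o(1))$, with $\lambda\in\spec(\diag(d)K)$. For small $\alpha$, all have modulus less than one. By (F3), so does the remaining multiplier.

Along this periodic orbit, every $y_i$ is positive and $z_n=1-\eps\zeta$ with $\zeta$ close to $qR(1-z)>0$. So the orbit lies in $\interior\Gamma$. The bounds involving $\eta$ follow from the definition of $\Omega$ in Lemma~\ref{lem:PD}, on taking $\eps$ and then $\alpha$ small.~\qed

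\begin{remark}[Epidemiological interpretation]
With carry-over, the behavior of the infected trails that of the susceptible. This lag amplifies epidemic waves (the term $I_1$), as delayed information does in \cite{donofrio}. Depletion of the susceptible and the return of recovered individuals damp them (the term $I_2$). The hosts of different viruses turn to distancing at different speeds, so each virus responds to the shape of the wave in its own way. The perceived risks do not enter the coexistence condition $R_1=R_2$ of \cite{cpg}. In both of our constructions, they are the parameters that make coexistence stable.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We studied the social distancing game of \cite{cpg} when individuals keep their actions through infection and recovery. Two viruses with $R_1>R_2$ can then stably coexist, for suitable healing rates and payoffs, exactly when $R_2>\max\{1,qR_1\}$. Fixed points generically hold at most two viruses, while stable cycles hold any number on open sets of parameters.

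Our stability statements are local. We have not estimated the size of the parameter sets or basins of attraction, analytically or numerically, and the prevalences in Theorem~\ref{thm:many} may differ by many orders of magnitude. For $n\ge3$, it remains open whether every list $R_1>\dots>R_n>\max\{1,qR_1\}$ admits stable coexistence.

\end{document}
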